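# Online Semi-Definite Programming with a Generalized Trace Norm: The Minimax Regret for Every Γ and the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online semi-definite programming (OSDP) over positive semi-definite matrices with entries bounded by $\beta$ and $\Gamma$-trace norm bounded by $\tau$, against losses of entrywise $L_1$-norm at most $g$. Liu, Moridomi, Hatano and Takimoto proved the regret bound $O(g\sqrt{\beta\rho\tau T})$, where $\rho$ is the largest entry of $\Gamma^{-2}$. We improve this theorem in two ways. First, we determine the minimax regret for every individual $\Gamma$, up to a universal factor. The product $\rho\tau$ is replaced by $\min_k(\beta k+\rho_k\tau)$, where $\rho_k$ is the squared $k$-th Kolmogorov width of the columns of $\Gamma^{-1}$. The earlier bound is the term $k=0$. Second, we prove that the best constant in the earlier bound, over all algorithms, is exactly $2\sqrt2$. Sharper mistake bounds for online binary matrix completion and online similarity prediction follow.

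**Keywords:** online semi-definite programming; log-determinant; minimax regret; optimal design; side information

**MSC:** 68W27

## 1. Introduction

In online binary matrix completion (OBMC), an environment names entries of an unknown sign matrix one at a time, and an algorithm guesses each entry before seeing it. Predicting whether a viewer will like a movie is the usual example. Herbster et al. [1] gave the algorithm side information, namely two positive definite matrices that describe which rows and which columns are likely to be similar. They bounded the number of mistakes in terms of a margin and a quasi-dimension.

Problems of this kind are commonly reduced to online semi-definite programming (OSDP). Hazan et al. [2] solved the reduced problem with an entropic regularizer, at the price of a logarithmic dependence on the matrix size. Christiano [3] avoided this price for a class of problems by using a log-determinant regularizer, and Awasthi et al. [4] refined his analysis through the Hessian. Moridomi et al. [5] treated all losses of bounded entrywise $L_1$-norm.

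Liu et al. [6] then encoded the side information in a positive definite matrix $\Gamma$. They proved that follow-the-regularized-leader (FTRL) with the regularizer $-\ln\det(\Gamma W\Gamma+\epsilon E)$ has regret $O(g\sqrt{\beta\rho\tau T})$. To our knowledge, this is the best bound available for the generalized problem.

Two questions remain. The bound sees $\Gamma$ only through the number $\rho$, so what is the optimal regret for a given $\Gamma$? And what is the best possible bound of the form $Cg\sqrt{\beta\rho\tau T}$? General theory guarantees that near-optimal regularizers exist for centrally symmetric problems [7,8]. However, it does not evaluate the regret, and the construction in [8] takes time exponential in the dimension.

We answer both questions. Our contributions are the following.

1. We determine the minimax regret for all $\Gamma,\beta,\tau,g,T$ up to a universal factor (Theorem 2). The upper bound comes from FTRL with a log-determinant regularizer calibrated by one optimal design problem. The new calibration is necessary: on some instances the optimal regret is $O(\sqrt T)$, whereas the algorithm of [6] has regret at least $T/4$ under every tuning.
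2. We lower the constant in the bound of [6] from about $123$ to $2\sqrt2$, and we prove that no algorithm achieves a smaller one (Theorem 3).
3. We sharpen the mistake bounds of [6] for OBMC and for online similarity prediction.

Several of our ingredients are classical. The optimality condition for the design is that of Kiefer and Wolfowitz [9], and regularized designs have been used for kernel bandits [10]. The lower bound of Theorem 2 combines the greedy selection of Dvoretzky and Rogers [11] with the usual blocks of random signs. A trade-off between a dimension and a squared width also governs truncated series estimators [12]. Herbster [13] obtained a related trade-off, with covering numbers, for predicting vertex labels. The view of regret lower bounds as stochastic processes goes back at least to [14].

Section 2 states the problem and gives two examples. Section 3 presents the algorithm and the main theorem. Section 4 determines the optimal constant, and Section 5 contains the applications. Appendix A lists the cited tools and verifies one of the examples.

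## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. The symmetric, positive semi-definite and positive definite matrices of order $N$ form the sets $\mathbb S^N$, $\mathbb S^N_+$ and $\mathbb S^N_{++}$. The identity matrix is $E$, its columns are $e_i$, and $X\bullet Y=\mathrm{Tr}(X^\top Y)$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, $\|X\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm.

A *random sign* is uniform on $\{-1,1\}$. A *Hadamard matrix* of order $k$ is an orthogonal matrix with entries $\pm k^{-1/2}$. One exists whenever $k$ is a power of two.

### 2.1. The Generalized OSDP Problem

Given $\Gamma\in\mathbb S^N_{++}$ and $\beta,\tau,g>0$, let

$$\mathcal K=\{W\in\mathbb S^N_+:\mathrm{Tr}(\Gamma W\Gamma)\le\tau,\ \|W\|_\infty\le\beta\},\qquad \mathcal L=\{L\in\mathbb S^N:\|L\|_1\le g\}.$$

For $W\succeq0$, the bound $\beta$ needs to be checked only on the diagonal. In round $t\in[T]$, the algorithm chooses $W_t\in\mathcal K$ and then observes $L_t\in\mathcal L$. Its regret is

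$$\mathrm{Regret}_T=\sum_{t=1}^TW_t\bullet L_t-\min_{W\in\mathcal K}\sum_{t=1}^TW\bullet L_t .$$

The *minimax regret* $V_T$ is the infimum, over possibly randomized algorithms, of the supremum of the expected regret over loss sequences. Put $\rho=\max_i(\Gamma^{-2})_{ii}=\|\Gamma^{-2}\|_\infty$.

FTRL with regularizer $R$ and learning rate $\eta$ plays

$$W_t=\arg\min_{W\in\mathcal K}\Big(R(W)+\eta\sum_{s<t}L_s\bullet W\Big).$$

**Theorem 1** ([6], Theorem 2)**.** *FTRL with $R(W)=-\ln\det(\Gamma W\Gamma+\epsilon E)$, $\epsilon=\beta/\rho$ and a suitable $\eta$ has regret $O(g\sqrt{\beta\rho\tau T})$.*

The estimates in [6] give the constant $96e^{1/4}\approx123$.

### 2.2. Widths, and the Limits of the Known Bound

**Definition 1.** *For $0\le k\le N$, let*

$$\rho_k=\min_{\dim F\le k}\ \max_{i\in[N]}\ \mathrm{dist}(\Gamma^{-1}e_i,F)^2,$$

*where $F$ ranges over linear subspaces. The* width dimension *of the problem is*

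$$\Delta=\min_{0\le k\le N}\Big(k+\frac{\rho_k\tau}{\beta}\Big).$$

Since $\rho_0=\rho$ and $\rho_N=0$, we have $\Delta\le\min\{\rho\tau/\beta,N\}$. We will show that $\Delta$ is the right replacement for $\rho\tau/\beta$ in Theorem 1. It can be exponentially smaller.

**Example 1.** Let $\beta=1$, $\tau\ge2$ and $(\Gamma^{-2})_{ij}=e^{-(s_i-s_j)^2/2}$, for distinct points $s_i\in[0,1]$. This is the Gram matrix of the vectors $(e^{-s_i^2/2}s_i^l/\sqrt{l!})_{l\ge0}$, and the widths depend only on the Gram matrix. Keeping the first $k$ coordinates gives $\rho_k\le1/k!$. Hence $\Delta=O(\ln\tau)$, whereas $\rho\tau/\beta=\tau$.

A better analysis or tuning of the known algorithm cannot achieve a bound in terms of $\Delta$.

**Example 2.** Let $T$ be odd, $n=32T$, $\beta=\tau=g=1$ and $\rho=(n+1)/2$. Let $\Gamma=\mathrm{diag}(\rho^{-1/2},1,\dots,1)$ have order $n+1$. Then $\rho_1\le1$, so $\Delta\le2$. Nevertheless, for all $\epsilon,\eta>0$, FTRL with the regularizer $-\ln\det(\Gamma W\Gamma+\epsilon E)$ has regret at least $T/4$ on some loss sequence. The proof is in Appendix A.2.

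## 3. An Optimal Algorithm for the Generalized OSDP Problem

Before the game, compute a probability vector $p\in\mathbb R^N$ that maximizes the concave function $\ln\det(\Gamma^2/\tau+\mathrm{diag}(p)/\beta)$. Set

$$A=\frac{\Gamma^2}{\tau}+\frac{\mathrm{diag}(p)}{\beta},\qquad d=\frac1\beta\max_i(A^{-1})_{ii},\qquad S=\frac{A^{-1}}d. \tag{1}$$

The *design-calibrated log-determinant regularizer* is $R(W)=-\ln\det(W+S)$. Up to an additive constant, it is a regularizer of the type introduced in [6], with $A^{1/2}$ in place of $\Gamma$. The algorithm never computes the widths.

Every $W\in\mathcal K$ satisfies $W_{ii}\le\|\Gamma^{-1}e_i\|^2\,\mathrm{Tr}(\Gamma W\Gamma)\le\rho\tau$. Replacing $\beta$ by $\min\{\beta,\rho\tau\}$ therefore leaves $\mathcal K$ unchanged, so the assumption below loses no generality.

**Theorem 2** (Main Theorem)**.** *Let $\Gamma\in\mathbb S^N_{++}$ and $\beta\le\rho\tau$. FTRL with the design-calibrated regularizer and $\eta=\sqrt{d/T}/(g\beta)$ satisfies*

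$$\mathrm{Regret}_T\le4g\beta\sqrt{dT}\le4g\sqrt{\beta T\min_k(\beta k+\rho_k\tau)} .$$

*Moreover, for every $T\ge1$,*

$$\frac1{23}\,g\beta\min\{T,\sqrt{\Delta T}\}\ \le\ V_T\ \le\ 4g\beta\min\{T,\sqrt{\Delta T}\}.$$

The upper bound rests on the following proposition.

**Proposition 1** (Main proposition)**.** *Let $S\in\mathbb S^N_{++}$ be any matrix with $S_{ii}\le\beta$ for all $i$. For every $\eta>0$ and $T$, FTRL with $R(W)=-\ln\det(W+S)$ satisfies*

$$\mathrm{Regret}_T\le\frac1\eta\max_{W\in\mathcal K}S^{-1}\bullet W+2\eta\beta^2g^2T .$$

**Proof Sketch of Theorem 2.** For the matrix in (1), the maximum in Proposition 1 is at most $2d$. The optimality of $p$ then has two consequences. It places $d$ within a factor of four of $\Delta$. It also yields about $d$ rank-one matrices, each with a large diagonal entry, all of whose subset sums lie in $\mathcal K$. Random losses on these entries give the lower bound. □

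### Proofs of the Main Proposition and Theorem

**Proof of Proposition 1.** We work with the Hessian, in the spirit of [4]. Let $W\in\mathcal K$ and $X=W+S$. The second derivative of $R$ at $W$ in a symmetric direction $Y$ is $\|X^{-1/2}YX^{-1/2}\|_F^2$. Since

$$Y_{ij}=(X^{1/2}e_i)^\top(X^{-1/2}YX^{-1/2})(X^{1/2}e_j)$$

and $\|X^{1/2}e_i\|^2\le2\beta$, this derivative is at least $\|Y\|_\infty^2/(4\beta^2)$.

Let $F_t(W)=R(W)/\eta+\sum_{s<t}L_s\bullet W$ and $v_t=\min_{\mathcal K}F_t$. For $W\in\mathcal K$, strong convexity and the optimality of $W_t$ give

$$F_{t+1}(W)\ge v_t+\frac{\|W-W_t\|_\infty^2}{8\eta\beta^2}+L_t\bullet W_t-g\|W-W_t\|_\infty\ge v_t+L_t\bullet W_t-2\eta\beta^2g^2 .$$

Minimize over $W$, sum over $t$, and use $v_{T+1}\le F_{T+1}(U)$. The regret against $U\in\mathcal K$ is then at most $(R(U)-R(W_1))/\eta+2\eta\beta^2g^2T$. Finally,

$$R(U)-R(W_1)\le R(0)-R(W_1)=\ln\det(E+S^{-1}W_1)\le S^{-1}\bullet W_1.\qquad\square$$

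In the rest of this section, $S$ is the matrix in (1). The derivative of the design objective in $p_i$ is $(A^{-1})_{ii}/\beta$. At a maximizer, every index in the support of $p$ attains the largest derivative. Thus

$$S_{ii}\le\beta\ \text{ for all } i,\qquad S_{ii}=\beta\ \text{ whenever }p_i>0. \tag{2}$$

**Lemma 1.** $d\le\Delta\le4d$.

**Proof.** Put $z_i=\sqrt{\tau/\beta}\,\Gamma^{-1}e_i$ and $C=\sum_ip_iz_iz_i^\top$. Then $A=\Gamma(E+C)\Gamma/\tau$, so (2) gives

$$d=\max_iz_i^\top(E+C)^{-1}z_i=\mathrm{Tr}\big(C(E+C)^{-1}\big).$$

Let $\Pi$ be the orthogonal projection onto a subspace attaining $\rho_k$. The matrix $C(E+C)^{-1}$ is dominated by both $E$ and $C$. Hence

$$d\le\mathrm{Tr}\,\Pi+(E-\Pi)\bullet C\le k+\rho_k\tau/\beta .$$

Conversely, let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $1$, and let $k$ be its rank. Each such eigenvalue contributes at least $1/2$ to $d$, so $k\le2d$. Also, $E-\Pi\preceq2(E+C)^{-1}$. Therefore $\rho_k\tau/\beta\le\max_i\|(E-\Pi)z_i\|^2\le2d$. □

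**Lemma 2.** *Let $\beta\le\rho\tau$ and $r=\max\{1,\lfloor d\rfloor\}$. There are vectors $f_1,\dots,f_r\in\mathbb R^N$ and indices $i_1,\dots,i_r$ such that*

$$\sum_{j\in I}f_jf_j^\top\in\mathcal K\ \text{ for all }I\subseteq[r],\qquad (f_j)_{i_j}^2\ge\beta\Big(1-\frac{j-1}r\Big).$$

**Proof.** If $d<1$, choose $i_1$ with $(\Gamma^{-2})_{i_1i_1}=\rho$ and let $f_1=\sqrt\beta\,\Gamma^{-2}e_{i_1}/\rho$. Its entries are at most $\sqrt\beta$ in absolute value, with equality at $i_1$. Moreover, $\|\Gamma f_1\|^2=\beta/\rho\le\tau$.

Now let $d\ge1$, so that $r\le d$, and put $u_i=S^{1/2}e_i$. By (1) and (2),

$$\sum_ip_i\|u_i\|^2=\beta,\qquad\sum_ip_iu_iu_i^\top\preceq\beta S^{1/2}AS^{1/2}=\frac\beta dE .$$

Suppose that $j\le r$ and that orthonormal vectors $q_1,\dots,q_{j-1}$ have been chosen. Let $\Pi$ project onto their span. Averaging over $p$ shows that some index $i_j$ satisfies

$$\|(E-\Pi)u_{i_j}\|^2\ge\beta\Big(1-\frac{j-1}d\Big)>0.$$

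Let $q_j$ be the normalization of $(E-\Pi)u_{i_j}$, and put $f_j=S^{1/2}q_j$. Then $(f_j)_{i_j}=u_{i_j}^\top q_j=\|(E-\Pi)u_{i_j}\|$, which gives the required entry.

Every subset sum of the matrices $f_jf_j^\top$ is dominated by $S$, so its diagonal is at most $\beta$. Its $\Gamma$-trace norm is at most $r\tau/d\le\tau$, because $\|\Gamma f_j\|^2\le\tau f_j^\top Af_j=\tau/d$. □

**Proof of Theorem 2.** Every $W\in\mathcal K$ has $A\bullet W\le2$. Proposition 1 therefore gives, for every $\eta$,

$$\mathrm{Regret}_T\le\frac{2d}\eta+2\eta\beta^2g^2T. \tag{3}$$

The upper bounds follow from (3), Lemma 1 and the trivial bound $2g\beta T$.

For the lower bound, take $r$, $f_j$ and $i_j$ from Lemma 2. Let $m=\min\{T,r\}$ and $n=\lfloor T/m\rfloor\ge T/(2m)$. Form $m$ blocks of $n$ rounds, and use zero losses in any remaining rounds. In block $j$, let $L_t=-g\sigma_te_{i_j}e_{i_j}^\top$, with independent random signs $\sigma_t$. Every algorithm has expected loss zero.

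Let $Y_j$ be the sum of the signs in block $j$, and take the comparator $U=\sum_{j:Y_j>0}f_jf_j^\top\in\mathcal K$. For $l\ne j$, independence gives $\mathbb E[Y_j\mathbb I_{Y_l>0}]=0$. By Lemma A1,

$$V_T\ge g\sum_{j=1}^m(f_j)_{i_j}^2\,\mathbb E(Y_j)_+\ge g\cdot\frac{\beta m}2\sqrt{\frac n8}\ge\frac{g\beta}8\sqrt{mT}.$$

The claim follows because $r\ge d/2\ge\Delta/8$ and $8\sqrt8<23$. □

## 4. The Optimal Constant

We now return to bounds that depend on $\Gamma$ only through $\rho$.

**Theorem 3.** *The algorithm of Theorem 1 with $\eta=\sqrt{\rho\tau/(2\beta^3g^2T)}$ has regret at most $2\sqrt2\,g\sqrt{\beta\rho\tau T}$. No algorithm achieves a smaller constant. That is,*

$$c^*:=\sup_{N,\Gamma,\beta,\tau,g,T}\ \frac{V_T}{g\sqrt{\beta\rho\tau T}}=2\sqrt2 .$$

The upper bound is Proposition 1 with $S=(\beta/\rho)\Gamma^{-2}$, for which $S^{-1}\bullet W\le\rho\tau/\beta$ on $\mathcal K$.

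**Proof Sketch of the Lower Bound.** We let the comparator evolve as a martingale of positive semi-definite matrices. A query in a suitable direction gains about $4\alpha$, for a small step size $\alpha$, and disturbs the spectrum of the martingale. Restoring the spectrum costs about $2\alpha^2$ units of trace per query. Hence $\tau\approx2\alpha^2T$, and the total gain is $4\alpha T\approx\sqrt{8\tau T}$.

The query directions depend on earlier signs, but $\Gamma$ must be fixed in advance. It must therefore contain an index for every query that could occur, and the comparator must obey the diagonal bound at all of them. We achieve this by running many copies of the martingale through a network without short cycles. □

### 4.1. Reduction from a Matrix Martingale to OSDP

**Definition 2.** *A* query scheme *of length $J$ in $\mathbb R^b$ consists of:*

- *matrices $\Lambda_0,\dots,\Lambda_J\in\mathbb S^b_+$;*
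- *unit vectors $x_{j,1},\dots,x_{j,n_j}$ for each $j\in[J]$, where $n_j=0$ is allowed;*
- *random pairs $(O_j,\sigma_j)$, independent across $j\in[J]$, where $O_j$ is an orthogonal matrix with finitely many values, $\sigma_j$ is uniform on $\{-1,1\}^{n_j}$, and $\Lambda_{j-1}=\mathbb E[O_j\Lambda_jO_j^\top]$.*

*Its* gain *is $G=\sum_{j,a}\mathbb E[\sigma_{j,a}\,x_{j,a}^\top O_j\Lambda_jO_j^\top x_{j,a}]$.*

*Let $\phi_j(\xi)$ be the maximum of $\xi^\top O\Lambda_jO^\top\xi$ over the values $O$ of $O_j$. The scheme is* $\beta$-bounded *if there is a number $\beta_0$ such that, for all $\ell\in[J]$ and $a\in[n_\ell]$,*

$$\beta_0+\sum_{j=1}^{\ell}\mathbb E\big(\phi_j(O_jO_{j+1}\cdots O_{\ell-1}x_{\ell,a})-\beta_0\big)_+<\beta. \tag{4}$$

*An empty product is the identity.*

**Lemma 3.** *Every $\beta$-bounded query scheme with $G>0$ satisfies*

$$c^*\ge\frac{G}{\sqrt{\beta\,\mathrm{Tr}(\Lambda_0)\sum_jn_j}} .$$

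**Proof.** *Step 1: the network.* Let $k$ be a large power of two, and let $H$ be a Hadamard matrix of order $k$. For each $j$, list values $O_j^1,\dots,O_j^k$ of $O_j$, with repetitions, so that their frequencies tend to the law of $O_j$ as $k\to\infty$. Define

$$\hat\Lambda_J=\Lambda_J,\qquad\hat\Lambda_{j-1}=\frac1k\sum_{r=1}^kO_j^r\hat\Lambda_j(O_j^r)^\top. \tag{5}$$

Then $\hat\Lambda_j\to\Lambda_j$. For large $k$, the strict inequality (4) remains true when $\Lambda_j$ is replaced by $\hat\Lambda_j$ and the $O_j$ are replaced by independent uniform members of their lists. Write $\hat\phi_j$ for the corresponding version of $\phi_j$.

By Lemma A4, some finite group $\mathsf G$ has elements $\mathsf g_{j,r}$, for $0\le j\le J$ and $r\in[k]$, that satisfy no relation of length at most $4J$. Form a directed graph with layers $0,\dots,J+1$, each a copy of $\mathsf G$. Draw an edge of color $r$ from $(j,\mathsf h)$ to $(j+1,\mathsf h\mathsf g_{j,r})$. Every node in layers $1,\dots,J$ has one incoming and one outgoing edge of each color. The underlying undirected graph has no cycle of length at most $4J$.

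There are $\kappa=k|\mathsf G|$ edges from layer $j$ to layer $j+1$. A *level-$j$ state* assigns a vector of $\mathbb R^b$ to each of them. A *routing* $\pi$ assigns a permutation $\pi_v$ of $[k]$ to every node $v$ in layers $1,\dots,J$. Under $\pi$, a node $v$ in layer $j$ transforms its incoming vectors $\zeta_1,\dots,\zeta_k$, indexed by color, into the outgoing vectors

$$\zeta'_r=(O_j^r)^\top\sum_{l=1}^kH_{\pi_v(r),l}\,\zeta_l . \tag{6}$$

This defines an orthogonal map from level $j-1$ to level $j$.

For a level-0 state $\chi$, propagate it to level $J$ and sum $\zeta^\top\Lambda_J\zeta$ over the resulting edge vectors $\zeta$. The result is a quadratic form $\chi^\top Q_\pi\chi$, where

$$Q_\pi\succeq0,\qquad \mathrm{Tr}\,Q_\pi=\kappa\,\mathrm{Tr}\,\Lambda_J=\kappa\,\mathrm{Tr}\,\Lambda_0 .$$

Let $v$ be a node in layer $\ell$, and let $i\in[k]$ and $a\in[n_\ell]$. Consider the level-$(\ell-1)$ state that has $H_{i,l}\,x_{\ell,a}$ on the edge of color $l$ entering $v$, for each $l$, and is zero elsewhere. The *item* $\chi(\pi,v,i,a)$ is its preimage at level 0 under $\pi$. It is a unit vector, and it depends on $\pi$ only through the layers before $\ell$.

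*Step 2: every routing respects every item.* Let $\chi=\chi(\pi,v,i,a)$, and let $\pi'$ be any routing. We claim that

$$\chi^\top Q_{\pi'}\chi\le\beta. \tag{7}$$

The nodes in layers $1,\dots,\ell$ from which $v$ can be reached form a tree, with $k^{\ell-j}$ nodes in layer $j$. Put $\xi_v=x_{\ell,a}$. If a tree edge of color $r$ leads from $u$ in layer $j$ to $u'$, put $\xi_u=O_j^r\xi_{u'}$. Inverting (6) shows that $\chi$ equals $\pm k^{-\ell/2}\xi_u$ on each edge entering a tree node $u$ in layer 1, and is zero elsewhere.

Now propagate $\chi$ under $\pi'$. By induction on the layer, every edge entering a tree node $u$ carries a scalar multiple of $\xi_u$. Indeed, if this holds at $u$ in layer $j$, then its outgoing edge of color $r$ carries a multiple of $(O_j^r)^\top\xi_u$, and on the tree edge this vector is $\xi_{u'}$. The squared norms of the vectors entering $u$ sum to at most $k^{j-\ell}$, because $u$ is fed by $k^j$ level-0 edges and all maps are orthogonal.

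Call an edge an *exit* if it leads from a tree node to a node outside the tree. The squared norms on the exits sum to one. A directed path that starts with an exit never returns to the tree. Two such paths cannot enter a node by different edges, since together with the tree they would contain a cycle of length at most $4J$.

Thus every node after an exit receives at most one nonzero vector $\zeta$. If the node lies in layer $j$, it emits the vectors $\pm k^{-1/2}(O_j^r)^\top\zeta$. By (5), an exit that leaves a tree node $u$ in layer $j$ and carries $\zeta$ therefore contributes exactly $\zeta^\top\hat\Lambda_j\zeta$ to the quadratic form. This is at most $\|\zeta\|^2\hat\phi_j(\xi_u)$. Summing over the exits gives

$$\chi^\top Q_{\pi'}\chi\le\beta_0+\sum_{j=1}^\ell k^{j-\ell}\sum_{\text{tree nodes }u\text{ in layer }j}\big(\hat\phi_j(\xi_u)-\beta_0\big)_+ .$$

As $u$ ranges over the tree nodes in layer $j$, the vector $\xi_u$ ranges over $O_j^{r_j}\cdots O_{\ell-1}^{r_{\ell-1}}x_{\ell,a}$, once for each sequence of colors. Hence (4) proves (7).

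If $\pi'=\pi$, the only nonzero exit is the edge out of $v$ whose color $r$ satisfies $\pi_v(r)=i$. In this case,

$$\chi^\top Q_\pi\chi=x_{\ell,a}^\top O_\ell^r\hat\Lambda_\ell(O_\ell^r)^\top x_{\ell,a}. \tag{8}$$

*Step 3: the game.* Let the columns of $X$ be all the distinct items. For $\varepsilon>0$, set

$$\Gamma^{-2}=X^\top X+\varepsilon E,\qquad\tau=\kappa\,\mathrm{Tr}\,\Lambda_0,\qquad T=\kappa\sum_jn_j,\qquad g=1.$$

Then $\rho=1+\varepsilon$. Since $X\Gamma^2X^\top\preceq E$, inequality (7) shows that $X^\top Q_\pi X\in\mathcal K$ for every routing $\pi$.

The environment builds $\pi$ layer by layer. At a node $v$ in layer $\ell$, it does the following.

1. For each $i\in[k]$, it draws an independent copy $(O^{(i)},\sigma^{(i)})$ of $(O_\ell,\sigma_\ell)$.
2. For each $i$ and $a$, it plays the loss $-\sigma^{(i)}_ae_\chi e_\chi^\top$, where $e_\chi$ is the coordinate vector of the item $\chi=\chi(\pi,v,i,a)$.
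3. It chooses $\pi_v$ to maximize the number of colors $r$ with $O_\ell^r=O^{(\pi_v(r))}$.

Each sign is independent of its item and of all earlier losses, so every algorithm has expected loss zero. By the law of large numbers, the expected fraction of unmatched colors tends to zero as $k\to\infty$. By (8), the comparator $X^\top Q_\pi X$ then has expected loss $-\kappa(G+o(1))$. Divide by $\sqrt{\beta\rho\tau T}$, and let $k\to\infty$ and $\varepsilon\to0$. □

### 4.2. A Two-Dimensional Estimate

Let $\omega(r)=(1+r)/(1-r)$, and note that $\omega'=(1+\omega)^2/2$. For $0<s<1$, define

$$Z_s=\mathrm{diag}\big(\omega(-s),\omega(s)\big),\qquad x_s=\Big(\sqrt{\tfrac{1+s}2},\sqrt{\tfrac{1-s}2}\Big)^\top,\qquad y_s=(E+Z_s)x_s .$$

Then $\|x_s\|=1$, $x_s^\top Z_sx_s=1$ and $x_s^\top y_s=2$. Consequently,

$$x_s^\top(Z_s\pm\alpha y_sy_s^\top)x_s=1\pm4\alpha. \tag{9}$$

For a symmetric matrix $X$ with eigenvalues $\lambda_i(X)$, let $\psi_c(X)=\sum_i(\lambda_i(X)-c)_+$. We measure the disturbance of the spectrum by

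$$D_s(c)=\tfrac12\psi_c(Z_s+\alpha y_sy_s^\top)+\tfrac12\psi_c(Z_s-\alpha y_sy_s^\top)-\psi_c(Z_s).$$

**Lemma 4.** *Fix $0<\varepsilon<1/4$. As $\alpha\downarrow0$, uniformly in $c$,*

$$\int_\varepsilon^{1-\varepsilon}2s\,D_s(c)\,ds\le2\alpha^2+O(\alpha^3).$$

**Proof.** All implied constants depend only on $\varepsilon$. The squared coordinates of $y_s$ are $1+\omega(-s)$ and $1+\omega(s)$, with product $4/(1-s^2)$. The eigenvalue gap of $Z_s$ is $4s/(1-s^2)\ge4\varepsilon$. Expanding to second order, the eigenvalues of $Z_s\pm\alpha y_sy_s^\top$ are

$$\omega(r)\pm\alpha(1+\omega(r))+\alpha^2/r+O(\alpha^3),\qquad r\in\{-s,s\}.$$

We have $D_s(c)=0$ if $c$ lies below or above all the eigenvalues involved. We may thus assume that $c=\omega(r_0)$ with $|r_0|\le1-\varepsilon/2$.

Put $I=\{r:\varepsilon\le|r|\le1-\varepsilon\}$. Up to $O(\alpha^3)$, the integral equals

$$\int_I2|r|\Big[\tfrac12\sum_\pm\big(\omega(r)\pm\alpha(1+\omega(r))+\alpha^2/r-c\big)_+-(\omega(r)-c)_+\Big]dr .$$

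For $h\ge0$, we have $\frac12(u+h)_++\frac12(u-h)_+-(u)_+=\frac12(h-|u|)_+$. Hence the bracket equals

$$\frac{\alpha^2}r\,\mathbb I_{r>r_0}+\tfrac12\big(\alpha(1+c)-|\omega(r)-c|\big)_+$$

up to an error of size $O(\alpha^2)$ that vanishes outside an interval of length $O(\alpha)$ around $r_0$.

Since $I$ is symmetric, the first term contributes at most $2\alpha^2(1-|r_0|)$. After the substitution $u=\omega(r)-c$, the second term contributes at most

$$\frac{2|r_0|}{\omega'(r_0)}\cdot\frac{\alpha^2(1+c)^2}2+O(\alpha^3)=2\alpha^2|r_0|+O(\alpha^3).$$

Adding the two contributions proves the lemma. □

### 4.3. Proof of the Lower Bound in Theorem 3

Fix $0<\varepsilon<1/4$. We construct a $(1+4\varepsilon)$-bounded query scheme and apply Lemma 3.

*Step 1: a batch of queries.* The function $D_s(c)$ is Lipschitz in $s\in[\varepsilon,1-\varepsilon]$, uniformly in $c$. Take $\alpha\le\varepsilon/4$ small enough, and then take sufficiently fine quantiles $s_1<\dots<s_\nu$ of the density $2s/(1-2\varepsilon)$ on this interval. All matrices $Z_{s_i}\pm\alpha y_{s_i}y_{s_i}^\top$ are then positive definite, and Lemma 4 gives

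$$\frac1\nu\sum_{i=1}^\nu D_{s_i}(c)\le\frac{2\alpha^2}{1-3\varepsilon}\quad\text{for all }c. \tag{10}$$

Let $[\lambda_-,\lambda_+]\subset(0,\infty)$ contain the eigenvalues of these matrices and of the $Z_{s_i}$.

Choose an integer $h$ so large that, with $n=2h\nu$,

$$\frac1{\sqrt{2h}}\le\varepsilon,\qquad\delta:=\frac{2\alpha^2n}{1-4\varepsilon}\ge\frac{2\alpha^2n}{1-3\varepsilon}+\lambda_+ .$$

Let $Z$ be the direct sum of $2h$ copies of each $Z_{s_i}$. It acts on $\mathbb R^{2n}$. For $a\in[n]$, write $x_a$ and $y_a$ for the vectors $x_s$ and $y_s$ of its $a$-th block, padded with zeros.

Call $\bar\sigma\in\{-1,1\}^n$ *balanced* if it sums to zero on each group of $2h$ copies. For balanced $\bar\sigma$, all the matrices

$$Z(\bar\sigma)=Z+\alpha\sum_a\bar\sigma_ay_ay_a^\top$$

have the same spectrum. Let $Z'$ be a diagonal matrix with this spectrum. Then $\mathrm{Tr}\,Z'=\mathrm{Tr}\,Z$.

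*Step 2: restoring the spectrum.* Fix an integer $q\ge\delta/\lambda_-$. For all $c\ge0$,

$$\psi_c(Z')+(\delta-qc)_+\le\psi_c(Z)+(\delta-c)_+ .$$

Indeed, outside $[\lambda_-,\lambda_+]$ we have $\psi_c(Z')=\psi_c(Z)$. Inside this interval, $(\delta-qc)_+=0$, and (10) gives $\psi_c(Z')-\psi_c(Z)\le\delta-\lambda_+$. By Lemma A2, some random permutation matrix $\Sigma$ of order $2n+q$ satisfies

$$Z'\oplus\frac\delta qE=\mathbb E\big[\Sigma\,\big(Z\oplus\mathrm{diag}(\delta,0,\dots,0)\big)\,\Sigma^\top\big]. \tag{11}$$

*Step 3: the scheme.* Let $\mu_1>\dots>\mu_{2\nu}$ be the distinct eigenvalues of $Z$. Fix a power of two $\theta>1$ with $\lambda_+/(\theta-1)\le\varepsilon$. Let $m\ge2h$ be a power of two. It will tend to infinity while all earlier parameters stay fixed.

Extend $Z$ to a diagonal matrix $Z\oplus B$, acting on a space $\mathcal A$, whose eigenvalues are the $\mu_l$ with multiplicities $m_l=m\theta^{l-1}$. Work in

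$$\mathbb R^b=\mathcal A\oplus\mathcal R_1\oplus\dots\oplus\mathcal R_{m^2},\qquad\mathcal R_i=\mathbb R^q,$$

and start from $\Lambda_0=Z\oplus B\oplus(\delta/q)E$.

The scheme has $m^2$ phases of three steps each, so $J=3m^2$. Only the second step of a phase has queries. Each $O_j$ is the identity outside the subspace named below. Phase $i$ is as follows.

1. **Shuffle.** On each eigenspace of $Z\oplus B$, the matrix $O_j$ is a Hadamard matrix whose rows are multiplied by independent random signs. The matrix $\Lambda$ does not change.
2. **Query.** The query vectors are $x_1,\dots,x_n$. Draw a uniform $\sigma\in\{-1,1\}^n$. Obtain a balanced $\bar\sigma$ by flipping, in each group, a uniformly chosen set of majority signs of the required size. On $\mathbb R^{2n}$, choose $O_j$ as a function of $\bar\sigma$ with $O_jZ'O_j^\top=Z(\bar\sigma)$. The block $Z$ of $\Lambda$ becomes $Z'$.
3. **Restore.** On $\mathbb R^{2n}\oplus\mathcal R_i$, let $O_j$ be a fresh copy of $\Sigma$. The corresponding block of $\Lambda$ becomes $Z\oplus\mathrm{diag}(\delta,0,\dots,0)$.

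The identity $\Lambda_{j-1}=\mathbb E[O_j\Lambda_jO_j^\top]$ holds in all three steps. A shuffle commutes with $\Lambda_j$, a query step has $\mathbb E\bar\sigma=0$ by symmetry, and a restoring step satisfies (11).

If $\sigma$ sums to $Y$ on a group, then $\sigma_a\bar\sigma_a$ sums to $2h-|Y|$ on that group. Since $\mathbb E|Y|\le\sqrt{2h}$, equation (9) gives

$$G\ge4\alpha(1-\varepsilon)nm^2,\qquad\sum_jn_j=nm^2,\qquad\mathrm{Tr}\,\Lambda_0=\delta m^2+O(m). \tag{12}$$

*Step 4: boundedness.* We verify (4) with $\beta_0=1+3\varepsilon$. Let $\ell$ be a query step and let $a\in[n]$. The term $j=\ell$ vanishes, because $\phi_\ell(x_a)\le1+4\alpha\le\beta_0$.

Let $j<\ell$ belong to phase $i$, and write

$$\xi=O'\,O_{\ell-1}x_a,\qquad O'=O_j\cdots O_{\ell-2}.$$

The vector $\xi$ is orthogonal to $\mathcal R_1,\dots,\mathcal R_{i-1}$. Let $P$ project onto $\mathbb R^{2n}\oplus\mathcal R_i$. On the orthogonal complement of $\mathcal R_1\oplus\dots\oplus\mathcal R_{i-1}$, every value of $O_j\Lambda_jO_j^\top$ agrees with $\Lambda_0$ except in the diagonal block of $P$. That block has norm at most $\delta$. Therefore

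$$\phi_j(\xi)\le\xi^\top(\Lambda_0+\delta P)\,\xi\le2\delta. \tag{13}$$

For large $m$, every orthogonal projection $\Pi$ of rank $m_l$ satisfies

$$\Pi\bullet(\Lambda_0+\delta P)\le m_l\mu_l+\lambda_+\sum_{l'<l}m_{l'}+\delta(2n+q)\le m_l(\mu_l+2\varepsilon). \tag{14}$$

Here we used $\delta/q\le\lambda_-$, so that only $\sum_{l'<l}m_{l'}$ eigenvalues of $\Lambda_0$ exceed $\mu_l$.

Condition on $O'$, which is independent of the shuffle $O_{\ell-1}$. The vector $x_a$ has one nonzero coordinate in each of two eigenspaces of $Z\oplus B$. The shuffle spreads each of these coordinates evenly over its eigenspace, with independent random signs.

The middle expression in (13) is thus a quadratic form in independent random signs. Its matrix $F\succeq0$ has $\|F\|\le2\delta/m$. Applying (14) to the images of the two eigenspaces under $O'$ gives

$$\mathrm{Tr}\,F\le x_a^\top Zx_a+2\varepsilon=1+2\varepsilon .$$

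In particular, $\|F\|_F^2\le\|F\|\,\mathrm{Tr}\,F\le4\delta/m$. By Lemma A3, the form exceeds $\beta_0$ with probability at most $2e^{-c_1m}$, where $c_1>0$ does not depend on $m$, $j$, $\ell$ or $a$.

The sum in (4) is therefore at most $12\delta m^2e^{-c_1m}$. For large $m$ this is less than $\varepsilon$, so the scheme is $(1+4\varepsilon)$-bounded.

*Step 5: conclusion.* Apply Lemma 3 and (12), and let $m\to\infty$:

$$c^*\ge4\alpha(1-\varepsilon)\sqrt{\frac{n}{(1+4\varepsilon)\delta}}=2\sqrt2\,(1-\varepsilon)\sqrt{\frac{1-4\varepsilon}{1+4\varepsilon}} .$$

Letting $\varepsilon\to0$ completes the proof. □

## 5. Applications to Prediction with Side Information

We use mistake-driven reductions, as in [6]. Note that neither (3) nor Lemma 1 requires $\beta\le\rho\tau$. Throughout this section, $\beta=g=1$, the number of mistakes is $M$, and $E\langle i,j\rangle=\frac12(e_ie_j^\top+e_je_i^\top)$.

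### 5.1. Online Binary Matrix Completion

The side information consists of $M_1\in\mathbb S^m_{++}$ and $M_2\in\mathbb S^n_{++}$. Put $\alpha_l=\max_i(M_l^{-1})_{ii}$ and $\Gamma^2=\alpha_1M_1\oplus\alpha_2M_2$, so that $\rho=1$. In round $t$, the algorithm receives $(i_t,j_t)\in[m]\times[n]$, predicts a sign, and observes $y_t\in\{-1,1\}$.

A comparator is a pair of matrices $P,Q$ with unit rows $P_i,Q_j$. Its quasi-dimension is $\alpha_1\mathrm{Tr}(P^\top M_1P)+\alpha_2\mathrm{Tr}(Q^\top M_2Q)$. Its hinge loss at margin $\gamma>0$ is $\mathrm{hloss}=\sum_t(1-y_tP_{i_t}Q_{j_t}^\top/\gamma)_+$.

Given an estimate $\widehat{\mathcal D}$ of the quasi-dimension, run the algorithm of Section 3 with $\tau=\widehat{\mathcal D}$ and $\eta=\gamma/4$. Predict the sign of the entry $(i_t,m+j_t)$ of its current matrix. Update only after a mistake, using $L_t=-y_tE\langle i_t,m+j_t\rangle$.

**Corollary 1.** *For every comparator of quasi-dimension at most $\widehat{\mathcal D}$,*

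$$M\le\frac{16}{\gamma^2}\min_k\big(k+\rho_k\widehat{\mathcal D}\big)+2\,\mathrm{hloss}.$$

**Proof.** The Gram matrix $U$ of the rows of $P$ and $Q$ lies in $\mathcal K$. On a mistake, $W_t\bullet L_t\ge0$. The sum of $-U\bullet L_t$ over the mistakes is at least $\gamma(M-\mathrm{hloss})$. Hence (3) gives $\gamma(M-\mathrm{hloss})\le8d/\gamma+\gamma M/2$. Rearrange and apply Lemma 1. □

The term $k=0$ recovers the bound $O(\widehat{\mathcal D}/\gamma^2)+2\,\mathrm{hloss}$ of [6].

### 5.2. Online Similarity Prediction

In this problem [15], the vertices of a known connected graph are divided into unknown classes. In each round, the algorithm predicts whether two given vertices $i_t,j_t$ share a class ($y_t=1$) or not ($y_t=-1$). Suppose that at most $\Phi$ edges join different classes. Let $\mathcal N(r)$ be the least number of centers such that every vertex has effective resistance at most $r$ to some center.

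Let $\Gamma^2$ be the graph Laplacian plus $e_1e_1^\top$. Run the algorithm of Section 3 with $\tau=2\Phi+1$ and $\eta=1/8$. Predict $1$ exactly when the entry $(i_t,j_t)$ is at least $1/2$, and feed $L_t=-y_tE\langle i_t,j_t\rangle$ after each mistake.

**Corollary 2.** $M\le64\min_{r\ge0}\big(\mathcal N(r)+(2\Phi+1)r\big)$.

**Proof.** The 0–1 matrix $U$ that indicates equal classes lies in $\mathcal K$. Each mistake has $(W_t-U)\bullet L_t\ge1/2$. Thus (3) gives $M/2\le16d+M/4$, that is, $M\le64d$. The quantity

$$\|\Gamma^{-1}(e_i-e_j)\|^2=\max_{f\ne0}\frac{(f_i-f_j)^2}{f^\top\Gamma^2f}$$

is at most the effective resistance between $i$ and $j$. The span of the columns of $\Gamma^{-1}$ indexed by the centers therefore shows that $\rho_{\mathcal N(r)}\le r$. Lemma 1 completes the proof. □

A single center gives a bound of the order of the cut size times the resistance diameter, as in [6]. The refinement has the same shape as Herbster's bound for vertex labels [13].

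## 6. Conclusions

For every $\Gamma$, after the normalization $\beta\le\rho\tau$, the minimax regret of the generalized OSDP problem has order $g\beta\min\{T,\sqrt{\Delta T}\}$. One design computation is enough to attain it. Among bounds of the form $Cg\sqrt{\beta\rho\tau T}$, the optimal constant is $2\sqrt2$, and the log-determinant regularizer of Liu et al. attains it. Our instances for this constant are very large and use a specially constructed $\Gamma$. We do not determine the exact constant for a prescribed matrix, such as $\Gamma=E$.

## Appendix A

### Appendix A.1. Cited Tools

**Lemma A1** ([16])**.** *A sum $Y$ of $n$ independent random signs satisfies $\mathbb E|Y|\ge\sqrt{n/2}$. Hence $\mathbb E(Y)_+\ge\sqrt{n/8}$.*

**Lemma A2** (Hardy–Littlewood–Pólya and Birkhoff; see [17])**.** *Let $u,v\in\mathbb R^n$ be nonnegative vectors with equal sums. If $\sum_i(u_i-c)_+\le\sum_i(v_i-c)_+$ for all $c\ge0$, then $u$ is a convex combination of coordinate permutations of $v$.*

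**Lemma A3** (Hanson–Wright; see [18])**.** *There is a universal $c_0>0$ such that, for a vector $\sigma$ of independent random signs, a square matrix $F$ and $t>0$,*

$$\Pr\big(|\sigma^\top F\sigma-\mathrm{Tr}\,F|>t\big)\le2\exp\big(-c_0\min\{t^2/\|F\|_F^2,\ t/\|F\|\}\big).$$

**Lemma A4** (Residual finiteness of free groups; see [19])**.** *For all $n$ and $l$, some finite group has elements $\mathsf g_1,\dots,\mathsf g_n$ such that no nonempty reduced word of length at most $l$ in the $\mathsf g_i^{\pm1}$ equals the identity.*

### Appendix A.2. Proof for Example 2

Index the coordinates by $0,\dots,n$. We use diagonal losses. Replacing $W$ by its diagonal preserves feasibility and the losses. By Hadamard's determinant inequality, it does not increase the regularizer. The unique FTRL iterate is therefore $\mathrm{diag}(w)$, where $w\in[0,1]^{n+1}$ and $w_0/\rho+\sum_{i\ge1}w_i\le1$. Up to a constant, its regularizer is

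$$-\ln(w_0+\rho\epsilon)-\sum_{i\ge1}\ln(w_i+\epsilon).$$

Put $a=1/4+\rho\epsilon$. Then $a\ge\frac n4(\frac1n+\epsilon)$ and $a\ge\frac12(\frac12+\epsilon)$.

*Case 1: $\eta<a^{-2}$.* Let $L_t=-e_1e_1^\top$ for all $t$. Suppose that an iterate has $w_1>1/2$. Then some $j\ge2$ has $w_j\le1/n$. Moving mass from coordinate $1$ to coordinate $j$ is feasible, so optimality requires

$$\eta T\ge\frac1{1/n+\epsilon}-\frac1{1/2+\epsilon}\ge\frac{1/4}{(1/n+\epsilon)(1/2+\epsilon)}\ge\frac n{32a^2}=\frac T{a^2}.$$

This is a contradiction. Hence $w_1\le1/2$ in every round, and the regret against $e_1e_1^\top$ is at least $T/2$.

*Case 2: $\eta\ge a^{-2}$.* Let $L_t=l_te_0e_0^\top$, with $(l_1,l_2,\dots)=(\frac12,-1,1,-1,1,\dots)$. Given $w_0$, the other coordinates of the iterate equal $(1-w_0/\rho)/n$. The regularizer is then a strictly convex function of $w_0$, with derivative

$$\frac1{(\rho-w_0)/n+\rho\epsilon}-\frac1{w_0+\rho\epsilon}.$$

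This derivative vanishes at $w_0=1/2$. At $w_0\in\{1/4,3/4\}$, its absolute value is at most $1/(2a^2)\le\eta/2$.

The cumulative coefficient of the losses is $1/2$ before each even round, which forces $w_0\le1/4$. It is $-1/2$ before each odd round $t\ge3$, which forces $w_0\ge3/4$. The algorithm therefore loses at least $\frac14+\frac{T-1}4=\frac T4$, while the zero matrix loses nothing. □
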